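# What Monotone Rewards Buy: Sharp Rates for Incentive Response Estimation over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a reward function that increases along $K$ ordered incentives. Lopez et al. (2020) analyzed the gain from this structure when rewards do not depend on the customer, and left richer function classes open. We treat every convex class of customer responses with metric entropy $O(\varepsilon^{-p})$. For all $p>0$, all $K$ and all sample sizes $N$, we determine up to constants the worst minimax risk among such classes under logged bandit feedback. For large $K$ it is $N^{-2/(3+p)}$ if $p<1$, $N^{-1/2}\log^{3/4}N$ if $p=1$, $N^{-1/(1+p)}$ if $1<p<2$, and $N^{-2/(4+p)}$ if $p\ge2$. We also correct the $\log K$ bound of Lopez et al. for least squares, extend it to arbitrary linear features, and prove a version free of $K$ for $p<1$.

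## 1 Introduction

A firm that chooses among $K$ coupon values must learn how each customer responds to each of them. If the values are treated as unrelated, each response function is fitted from only $N/K$ of the $N$ logged observations. It is often known, however, that a larger coupon never lowers the expected response.

Lopez et al. (2020) built a method for incentive allocation on this assumption. Their main statistical result, Proposition 3, states that monotonicity replaces the factor $K$ in the least squares error by $\log K$. It covers only responses that are constant in the customer's features. They ask what happens for more complex classes.

In this paper, the response to each action lies in an arbitrary convex class $\mathcal G$ of entropy $O(\varepsilon^{-p})$. No smoothness or geometry is assumed on the customer space. Pooling adjacent actions shows that increasing families of members of $\mathcal G$ have entropy $O(\varepsilon^{-p-2})$, and we know of no better earlier bound at this level of generality. We prove that the best possible exponent is

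$$
p^*=\begin{cases}p+1,&p\le1,\\ 2p,&1\le p\le2,\\ p+2,&p\ge2.\end{cases}
$$

There is an extra factor of exactly $\log^{3/2}(1/\varepsilon)$ at $p=1$, and no logarithm otherwise. We also obtain the sharp dependence on $K$.

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results, which are proved in the appendices.

## 2 Related Work

**Isotonic regression.** When responses are constant in the customer, the problem is univariate isotonic regression. Its worst-case rate is $N^{-2/3}$ (Zhang 2002). For signals with $s$ constant pieces, least squares has risk at most $\sigma^2s\log(eK/s)/N$ (Bellec 2018, sharpening Chatterjee, Guntuboyina, and Sen 2015). Our Proposition 3(a) is a short extension of Bellec's tangent cone argument.

**Multivariate monotonicity.** The case where $\mathcal G$ itself consists of coordinatewise monotone functions is well studied (Gao and Wellner 2007; Chatterjee, Guntuboyina, and Sen 2018; Han et al. 2019; Deng and Zhang 2020). Up to logarithms, the $L^2$ entropy exponents in dimensions $1,2,3,4,\dots$ are $1,2,4,6,\dots$, and each is obtained from the previous one by $p\mapsto p^*$. These arguments use the order on the customer space, which is unavailable here.

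**Curves of bounded variation.** Capuani, Dutta, and Nguyen (2021) bound the $L^1$ entropy of curves of bounded generalized variation in a metric space, in terms of its doubling dimension. Our responses are curves of bounded quadratic variation in $\mathcal G$. That property leads to the exponent $p+2$. To do better, we use the pointwise order together with convexity.

**Tools.** Our partitions are in the spirit of Birman and Solomjak (1967). We use the variance drop lemma, which originates with Hoeffding (1948), in the form given by Madiman and Barron (2007). The passage from entropy to risk is classical (Yang and Barron 1999).

## 3 Background: Logged Feedback and Metric Entropy

Customers follow a law $P$ on a space $\mathcal X$, and the actions are $1,\dots,K$. We observe $N$ independent triples

$$
x_i\sim P,\qquad y_i\sim\rho(\cdot\mid x_i),\qquad r_i=f^*(x_i,y_i)+\sigma w_i,\tag{1}
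$$

where $\sigma>0$ and the $w_i$ are independent standard Gaussian noises. We identify action $j$ with the interval $[(j-1)/K,j/K)$ and write

$$
\|f\|^2=\int\!\!\int_0^1f(x,y)^2\,dy\,dP(x).
$$

On functions of $x$ alone, this is the $L^2(P)$ norm.

Let $H(\varepsilon,S)$ be the logarithm of the least number of closed $\varepsilon$-balls centered in $S$ that cover $S$. Passing to a subset, or allowing arbitrary centers, costs at most a factor $2$ in the radius. For a subset $S$ of a Euclidean space with standard Gaussian vector $\xi$, let $w(S)=\mathbb E\sup_{z\in S}\langle\xi,z\rangle$. We use three standard facts (Wainwright 2019, Chapter 5; Tsybakov 2009, Chapter 2).

- *Sudakov.* If $S$ contains $M$ points at pairwise distance at least $\eta$, then $\eta\sqrt{\log M}\le Cw(S)$.
- *Dudley.* $w(S)\le C\int_0^\infty\sqrt{H(\eta,S)}\,d\eta$.
- *Assouad.* Let $f_\omega=f_0+\sum_i\omega_ie_i$ for $\omega\in\{0,1\}^M$, with orthogonal $e_i$. Suppose that changing one bit changes the law of the data by Kullback–Leibler divergence at most $C_0$. Then every estimator has squared risk at least $ce^{-C_0}\sum_i\|e_i\|^2$ at some $f_\omega$.

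Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$.

## 4 Monotone Responses over a Convex Class

Let $\mathcal G$ be a class of measurable functions $\mathcal X\to[0,1]$, and define

$$
\mathcal F_K(\mathcal G)=\{f:\ f(\cdot,j)\in\mathcal G\text{ for all }j,\quad f(\cdot,1)\le\dots\le f(\cdot,K)\}.
$$

We call the functions $f(\cdot,j)$ the *sections* of $f$. Put $V(f)=\|f(\cdot,K)-f(\cdot,1)\|\le1$, and let $\mathcal F_K(\mathcal G,V)$ be the subclass where $V(f)\le V$.

A factor $\log K$ cannot hold uniformly over this class, even when $\mathcal G$ consists of constants.

**Example 1** (Strictly increasing rewards). As in Lopez et al., observe each action $n$ times, and take $f^*(x,j)=j/(K+1)$. As $n\to\infty$, the $K$ sample means are ordered and lie in $[0,1]$ with probability tending to one. On this event they form the least squares estimate. Their squared error has the law of $\sigma^2\chi_K^2/(nK)$, which is of order $\sigma^2/n$. The bound $\sigma^2\log K/(nK)$ in their Proposition 3 therefore needs a restriction on $f^*$.

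We accordingly study two questions: the worst case over $f^*$, and adaptation to responses with few distinct sections.

**Assumption 1** (Convex class). $\mathcal G$ is convex, and for some $A,p>0$ we have $H(\varepsilon,\mathcal G)\le A\varepsilon^{-p}$ for all $\varepsilon>0$.

**Assumption 2** (Overlap). For some $\Gamma\ge1$, we have $\Gamma^{-1}\le K\rho(j\mid x)\le\Gamma$ for all $x$ and $j$.

## 5 Sharp Rates for Structured Incentive Response Estimation

### 5.1 The effective number of actions

Without monotonicity, the entropy bound for $K$ actions is $KA\varepsilon^{-p}$. Monotonicity replaces $K$ by the following quantity. For $t\ge1$, set $u=\max\{1,\min(K/t,t)\}$ and

$$
\kappa_p(K,t)=\min(K,t)\times\begin{cases}1,&p<1,\\ \log^{3/2}(eu),&p=1,\\ u^{\min(p,2)-1},&p>1.\end{cases}\tag{2}
$$

Doubling $K$ or $t$ changes $\kappa_p$ by a bounded factor.

**Proposition 1.** *Under Assumption 1, for all $K\ge1$, $V\in[0,1]$ and $\varepsilon>0$,*

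$$
H(\varepsilon,\mathcal F_K(\mathcal G,V))\le CA\,\varepsilon^{-p}\,\kappa_p\big(K,\max(1,V/\varepsilon)\big).
$$

*Conversely, there is $c=c(p,A)>0$ such that, for every $K$ and every $\varepsilon\le c$, some class satisfying Assumption 1 has*

$$
H(\varepsilon,\mathcal F_K(\mathcal G))\ge c\,\varepsilon^{-p}\kappa_p(K,1/\varepsilon).
$$

*Proof.* See Appendices A and B. ∎

The idea of the upper bound is as follows. Given a rough approximation to $f$, only a few intervals of actions need refining for each customer. These intervals vary with the customer, and restricting a function to a subset of customers generally takes it out of $\mathcal G$. Convexity lets us average the corrections for all intervals of one length into a single element of $\mathcal G-\mathcal G$. The variance drop lemma shows that this element is small, so the entropy assumption can be applied at a finer scale.

### 5.2 Minimax risk from logged feedback

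Our main result concerns the minimax risk in model (1),

$$
\mathcal R=\inf_{\hat f}\sup_{f^*\in\mathcal F_K(\mathcal G)}\mathbb E\|\hat f-f^*\|^2.
$$

Define $\Psi_p(N,K)$ by the following table.

| Range | $\Psi_p(N,K)$ |
|---|---|
| $0<p<1$ | $\min\{(K/N)^{2/(2+p)},\ N^{-2/(3+p)}\}$ |
| $p=1$ | $\min\{(K/N)^{2/3},\ N^{-1/2}\log^{3/4}(e+N^{-1/4}\min(K,\sqrt N))\}$ |
| $1<p<2$ | $\min\{(K/N)^{2/(2+p)},\ (K^{p-1}/N)^{1/2},\ N^{-1/(1+p)}\}$ |
| $p\ge2$ | $\min\{(K/N)^{2/(2+p)},\ N^{-2/(4+p)}\}$ |

**Proposition 2.** *There are $c,C>0$, depending only on $p,A,\sigma,\Gamma$, such that the following hold for all $N,K\ge1$.*

*(a) Under Assumptions 1 and 2, $\mathcal R\le C\Psi_p(N,K)$. The estimator does not use $\rho$.*

*(b) For $P$ uniform on $[0,1)$, there is a class satisfying Assumption 1 such that $\mathcal R\ge c\Psi_p(N,K)$ for every $\rho$ satisfying Assumption 2.*

*Proof.* See Appendix C. ∎

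The first entry of each row is the rate obtained by fitting the actions separately. In the worst case, monotonicity thus starts to help at $K\asymp N^{1/(3+p)}$ when $p<2$, and at $K\asymp N^{2/(4+p)}$ when $p\ge2$.

Convexity is essential. Without it, the worst-case rate for large $K$ is $N^{-2/(4+p)}$ for every $p>0$ (Appendix C).

### 5.3 Least squares and adaptation

We now take the design of Lopez et al. Let $P$ be uniform on $x_1,\dots,x_n$, and observe $r_{ij}=f^*(x_i,j)+\sigma w_{ij}$ for all $i$ and $j$, so that $N=nK$.

**Proposition 3.** *Let $\mathcal G$ be closed and convex, and let $\hat f$ be the least squares estimator over $\mathcal F_K(\mathcal G)$. Suppose that $f^*\in\mathcal F_K(\mathcal G)$ has $s$ distinct sections.*

*(a) If $\mathcal G$ lies in a linear space of dimension $D$, then*

$$
\mathbb E\|\hat f-f^*\|^2\le\frac{\sigma^2Ds\log(eK/s)}{N}.
$$

*(b) If Assumption 1 holds with $p<1$, then, with $\nu=A\sigma^2/N$,*

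$$
\mathbb E\|\hat f-f^*\|^2\le C\min\Big\{(s\nu)^{\frac2{2+p}},\ \ \nu^{\frac2{2+p}}+\big(V(f^*)\nu\big)^{\frac2{3+p}}\Big\}.
$$

*Proof.* See Appendix D. ∎

The case $D=s=1$ gives the $\log K$ rate of Lopez et al. Part (a) covers any fixed feature map, with no condition on the design. In part (b), the number of actions enters only through $N$.

## 6 Discussion

Propositions 1 and 2 are the best possible guarantees in terms of an entropy bound on a convex class. The extremal class depends on $N$ and $K$, and a particular class may be easier.

Lopez et al. single out responses of bounded variation in the customer. For $[0,1]$-valued functions of variation at most one on $[0,1)$, with $P$ uniform, Appendix C gives

$$
c\min\{(K/N)^{2/3},N^{-1/2}\}\le\mathcal R\le C\Psi_1(N,K).
$$

This is sharp for $K=O(N^{1/4})$, and within $\log^{3/4}N$ otherwise. We do not settle the logarithm for that class.

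The estimator of Proposition 3 solves a convex program. That of Proposition 2 searches a net built from $P$ and $\mathcal G$, and we do not give an efficient version of it.

## Appendix A: Proof of the upper bound in Proposition 1

### A.1 Two Gaussian lemmas

Write $w_S(\tau)=w(\{z\in S:\|z\|\le\tau\})$.

**Lemma 1.** *Let $S$ be a compact convex subset of a Euclidean space, with $0\in S$. Let $Z\in S$ be random, with any dependence on $\xi$, and suppose $\mathbb E\|Z\|^2\le\tau^2$. Then $\mathbb E\langle\xi,Z\rangle\le6w_S(\tau)$.*

*Proof.* Assume $\tau>0$. Let $U\ge0$ be the supremum defining $w_S(\tau)$, and let $R$ be the largest norm in its index set. Convexity gives $\langle\xi,Z\rangle\le(1+\|Z\|/\tau)U$.

The Gaussian Poincaré inequality gives $\operatorname{Var}U\le R^2$. Using only the origin and one point of norm $R$ gives $\mathbb EU\ge R/\sqrt{2\pi}$. Hence $\mathbb EU^2\le(1+2\pi)(\mathbb EU)^2$. The claim follows from Cauchy–Schwarz, since $2\sqrt{1+2\pi}<6$. ∎

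For the next lemma, let $\mathcal X$ be finite, let $\mathcal G$ be closed, and let Assumption 1 hold with $p<2$. Put $T=\mathcal G-\mathcal G$ and $\alpha=1-p/2$. The set $T$ is convex and symmetric, and $H(2\varepsilon,T)\le2A\varepsilon^{-p}$. By Dudley's bound,

$$
w_T(\tau)\le C\sqrt A\,\tau^\alpha.\tag{3}
$$

A standard Gaussian vector of $L^2(P)$ has independent values at distinct points of $\mathcal X$.

**Lemma 2.** *Let $B_1,\dots,B_m\subset\mathcal X$ be fixed sets, with each point in at most $L$ of them. Let $\xi_1,\dots,\xi_m$ be standard Gaussian vectors of $L^2(P)$. Let $d_1,\dots,d_m$ be random elements of $T$, with any dependence on these vectors, and put $\tau^2=m^{-1}\sum_k\mathbb E\|d_k\|^2$. Then*

$$
\sum_{k=1}^m\mathbb E\langle\xi_k,1_{B_k}d_k\rangle\le C\sqrt A\,m\big(\tau\sqrt{L/m}\big)^\alpha.
$$

*Proof.* Define

$$
\phi_k(z)=\mathbb E\big[d_k\ \big|\ \xi_k|_{B_k}=z|_{B_k}\big]-\mathbb Ed_k\ \in\ 2T.
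$$

Evaluate all these functions at one standard Gaussian vector $\xi$, and set

$$
Z=\frac1{2m}\sum_k\phi_k(\xi)\ \in\ T.
$$

The values of $\xi$ outside $B_k$ are centered and independent of $\phi_k(\xi)$. Therefore

$$
\sum_k\mathbb E\langle\xi_k,1_{B_k}d_k\rangle=\sum_k\mathbb E\langle\xi,1_{B_k}\phi_k(\xi)\rangle=2m\,\mathbb E\langle\xi,Z\rangle.
$$

Now expand each $\phi_k$ in the product Hermite basis, with coefficients in $L^2(P)$. There is no constant term. A nonconstant basis element can occur in $\phi_k$ only if all its variables lie in $B_k$, so it occurs for at most $L$ indices $k$. Cauchy–Schwarz on each coefficient gives the variance drop inequality

$$
\mathbb E\Big\|\sum_k\phi_k(\xi)\Big\|^2\le L\sum_k\mathbb E\|\phi_k(\xi)\|^2\le Lm\tau^2.
$$

Thus $\mathbb E\|Z\|^2\le\tau^2L/m$. Apply Lemma 1 and (3). ∎

### A.2 A partition determined by an approximation

Dyadic intervals are half-open subintervals of $[0,1)$. We write $\operatorname{osc}(g,I)=\sup_Ig-\inf_Ig$.

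**Lemma 3.** *Let $g_0$ be bounded and nondecreasing on $[0,1)$, with total oscillation $\Delta_0$. Let $t\ge1$, and let $\lambda$ be a power of two. There is a finite partition into dyadic cells, depending only on $g_0,t,\lambda$, with the following properties.*

*(i) Call a dyadic interval* active *if it strictly contains a cell. At most $7\lambda^2t^2/m$ intervals of length $1/m$ are active.*

*(ii) Let $\Pi$ denote averaging over cells. For every nondecreasing $g$ with total oscillation $\Delta$, the function $h=g-g_0$ satisfies*

$$
\|h-\Pi h\|_2^2\le\frac C\lambda\Big(\|h\|_2^2+\frac{\Delta^2+\Delta_0^2}{t^2}\Big),
$$

*where $C$ is absolute.*

*Proof.* Let $3I$ be the union of $I$ and its two neighbors $I^-,I^+$ of the same length. Call $I$ *heavy* if $|I|\ge t^{-2}$ and

$$
3I\not\subset[0,1)\qquad\text{or}\qquad|I|\operatorname{osc}(g_0,3I)>\Delta_0/t^2.
$$

At a fixed length $1/m$, the oscillations over the intervals $3I\subset[0,1)$ sum to at most $3\Delta_0$. So there are at most $2+3t^2/m\le5t^2/m$ heavy intervals if $m\le t^2$, and none otherwise.

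The maximal non-heavy intervals form a finite partition $\mathcal P$. The interval $[0,1)$ is heavy, as is every strict ancestor of a member of $\mathcal P$. Divide each member of $\mathcal P$ into $\lambda$ equal cells.

An active interval of length $1/m$ lies in a heavy interval of length $2^j/m$ for some $0\le j\le\log_2\lambda$. The number of such active intervals is thus at most $\sum_j2^j\cdot5\cdot2^jt^2/m\le7\lambda^2t^2/m$. This proves (i).

The oscillations of a monotone function over disjoint subintervals sum to at most its oscillation over the whole interval. Hence

$$
\|h-\Pi h\|_2^2\le\frac2\lambda\sum_{I\in\mathcal P}|I|\big(\operatorname{osc}(g,I)^2+\operatorname{osc}(g_0,I)^2\big).\tag{4}
$$

Intervals with $|I|<t^{-2}$ contribute at most $(\Delta^2+\Delta_0^2)/t^2$ to the sum. Every other $I\in\mathcal P$ has $3I\subset[0,1)$ and $|I|\operatorname{osc}(g_0,3I)\le\Delta_0/t^2$. Their $g_0$ terms therefore sum to at most $\Delta_0^2/t^2$.

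For their $g$ terms, let $a_I$ be the average of $|h|$ over $3I$. By monotonicity,

$$
\operatorname{osc}(g,I)\le\operatorname{avg}_{I^+}g-\operatorname{avg}_{I^-}g\le\operatorname{osc}(g_0,3I)+3a_I.
$$

Multiply by $|I|\operatorname{osc}(g,I)$ and use $3ab\le(9a^2+b^2)/2$ to obtain

$$
|I|\operatorname{osc}(g,I)^2\le2\Delta_0t^{-2}\operatorname{osc}(g,I)+9|I|a_I^2.
$$

The first terms on the right sum to at most $2\Delta_0\Delta/t^2$. At every point of $I$, the uncentered maximal function of $h$ is at least $a_I$. The Hardy–Littlewood $L^2$ inequality then gives $\sum_I|I|a_I^2\le C\|h\|_2^2$. Substituting in (4) proves (ii). ∎

### A.3 The entropy bound

Repeating the last section extends a response to the next power of two actions. Restriction back to $K$ actions multiplies distances by at most $\sqrt2$. We may therefore assume that $K$ is a power of two. Write $\mathcal F=\mathcal F_K(\mathcal G,V)$ and $t=\max(1,V/\varepsilon)$.

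**Case $p\ge2$.** Let $m$ be the smaller of $K$ and the least power of two that is at least $16t^2$. On each dyadic interval of length $1/m$, replace $f$ by its first section. The squared error is zero if $m=K$, and at most $V^2/m\le\varepsilon^2/16$ otherwise. Covering each of the $m$ sections to accuracy $\varepsilon/4$ gives

$$
H(\varepsilon,\mathcal F)\le CA\varepsilon^{-p}\min(K,t^2).\tag{5}
$$

This is the claim for $p\ge2$. The argument is valid for every $p$ and does not use convexity.

**Case $p<2$.** Fix $f_0\in\mathcal F$. Let $f_1,\dots,f_M\in\mathcal F$ lie within $\varepsilon$ of $f_0$, at pairwise distances greater than $\varepsilon/2$. We bound $M$.

*Reduction to finite $\mathcal X$.* Take conditional expectations in $x$ with respect to a finite $\sigma$-field, fine enough to keep these finitely many distances above $\varepsilon/2$. This map is linear, order preserving and contractive, so it preserves all our hypotheses. We may thus assume that $\mathcal X$ is finite, and then replace $\mathcal G$ by its closure.

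*Haar expansion.* Let $\psi_I$ equal $-1$ on the left half of the dyadic interval $I$, $1$ on its right half, and $0$ elsewhere. Each $h=f_i-f_0$ can be written as

$$
h(x,y)=d_0(x)+\sum_{|I|>1/K}d_I(x)\psi_I(y),\qquad\|h\|^2=\|d_0\|^2+\sum_I|I|\,\|d_I\|^2.
$$

Here $d_0$ is an average of sections of $h$, and $d_I$ is half the difference of two such averages. All these coefficients belong to $T$.

*Projection.* For each $x$, apply Lemma 3 to $g_0=f_0(x,\cdot)$. Let $B_I$ be the set of $x$ for which $I$ is active. Averaging over cells at each $x$ defines a linear map $\Pi$, which keeps $d_0$ and replaces $d_I$ by $1_{B_I}d_I$.

Integrate Lemma 3(ii) over $x$ and use $V/t\le\varepsilon$. For a large enough absolute constant $\lambda$, we get $\|h-\Pi h\|\le\varepsilon/8$. The points $\Pi(f_i-f_0)$ are therefore $\varepsilon/4$-separated. Let $W$ be the Gaussian width of this finite set.

*Width.* Let $d_0,d_I$ now denote the coefficients of the random $f_i-f_0$ whose projection attains the supremum. With independent standard Gaussian vectors $\xi_0,\xi_I$ of $L^2(P)$,

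$$
W=\mathbb E\langle\xi_0,d_0\rangle+\sum_mm^{-1/2}\sum_{|I|=1/m}\mathbb E\langle\xi_I,1_{B_I}d_I\rangle.
$$

By Lemma 3(i), only powers of two $m\le\min(K,7\lambda^2t^2)$ contribute. At length $1/m$, each $x$ lies in at most $\min(m,7\lambda^2t^2/m)$ of the sets $B_I$. Put

$$
\tau_m^2=\frac1m\sum_{|I|=1/m}\mathbb E\|d_I\|^2,\qquad\beta_m=m\min(1,t/m)^{2-p}.
$$

Then $\sum_m\tau_m^2\le\varepsilon^2$. By (3), Lemma 2 and Hölder's inequality,

$$
W\le C\sqrt A\Big(\varepsilon^\alpha+\sum_m\sqrt{\beta_m}\,\tau_m^\alpha\Big)\le C\sqrt{A\,\Phi(t)}\;\varepsilon^\alpha,
$$

where, summing over powers of two,

$$
\Phi(t)=\Big(\sum_{m\le\min(K,7\lambda^2t^2)}\beta_m^{2/(2+p)}\Big)^{(2+p)/2}\ \ge\ 1.
$$

Sudakov's inequality gives $\log M\le CA\varepsilon^{-p}\Phi(t)$.

*From local to global entropy.* Taking maximal separated sets in each ball of a cover, we obtain

$$
H(\varepsilon/2,\mathcal F)\le H(\varepsilon,\mathcal F)+CA\varepsilon^{-p}\,\Phi\big(\max(1,V/\varepsilon)\big).
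$$

The function $\Phi$ is nondecreasing, and $H(\varepsilon,\mathcal F)=0$ for $\varepsilon\ge1$. Summing over dyadic radii gives $H(\varepsilon,\mathcal F)\le CA\varepsilon^{-p}\Phi(t)$.

It remains to check that $\Phi(t)\le C\kappa_p(K,t)$. For $m\le t$ we have $\beta_m=m$, and these terms contribute at most $C\min(K,t)$. For $m>t$ we have $\beta_m=t(m/t)^{p-1}$ and $m/t\le7\lambda^2u$. These terms decrease geometrically if $p<1$ and increase geometrically if $p>1$. They contribute at most $Ct$ and $Ctu^{p-1}$, respectively. If $p=1$, there are at most $C\log(eu)$ equal terms, which contribute at most $Ct\log^{3/2}(eu)$. This matches (2). ∎

## Appendix B: Extremal classes

**Lemma 4.** *Let $p>0$ and $K\ge1$, let $t\ge1$ be a power of two, and let $P$ be uniform on $[0,1)$. There is a convex class $\mathcal G_0$ of $[0,1]$-valued functions, with $H(\eta,\mathcal G_0)\le C\eta^{-p}$ for all $\eta>0$, such that $\mathcal F_K(\mathcal G_0)$ contains a family*

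$$
f_\omega=f_0+\sum_{i=1}^M\omega_ie_i,\qquad\omega\in\{0,1\}^M.
$$

*The $e_i$ have disjoint supports and equal norms, and*

$$
M\ge c\,t^p\kappa_p(K,t),\qquad\frac1{2t^2}\le\sum_i\|e_i\|^2\le\frac1{t^2}.
$$

*Proof.* We may assume that $K$ is a power of two. Otherwise, use the largest power of two below $K$ and set $f_\omega=1$ on the remaining actions. The constant $1$ will belong to $\mathcal G_0$, and squared norms shrink by a factor of at most two. The number $u$ in (2) is now a power of two.

**Staircases.** Take an interval of customers of mass $\mu$, a power of two $v\in[1,u]$, and an integer $k\ge1$. Put

$$
b=v^2,\qquad m=v\min(K,t),\qquad a=v/t.
$$

Then $b$ divides $m$, $m$ divides $K$, and $am/b\le1$.

Split the customers into $b$ equal consecutive blocks, numbered from $0$, and split each block into $k$ equal cells. Split the actions into $m$ equal stages, also numbered from $0$. At stage $qb+j$, where $0\le j<b$, give cell $l$ of block $j'$ the response

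$$
a\big(q+1\{j'<j\}\big)+a\,\omega_{qb+j,\,l}\,1\{j'=j\}.\tag{6}
$$

The blocks thus rise by $a$ in turn, and each bit decides whether one cell rises a stage early. The response is nondecreasing and lies in $[0,1]$. There are $mk$ bits with disjoint supports. Each has squared norm $a^2\mu/(bkm)=\mu/(t^2mk)$.

We choose the parameters as follows.

- If $p<1$, use one staircase with $\mu=1$, $v=1$ and $k=\lceil t^p\rceil$.
- If $p>1$, use one staircase with $\mu=1$, $v=u$ and $k=\lceil t^pu^{\min(p,2)-2}\rceil$.
- If $p=1$, use $\ell=1+\lfloor\frac12\log_2u\rfloor$ staircases on disjoint intervals of mass $1/\ell$, with $v=1,2,4,\dots,2^{\ell-1}$ and $k=\lceil\sqrt\ell\rceil t/v$.

In the last case, $mk=\lceil\sqrt\ell\rceil t\min(K,t)$ is the same for all staircases. The claims about $M$ and the norms follow in all three cases.

We also have $\log b\le Ck$. Indeed, $b=1$ when $p<1$. When $p>1$, we have $k\ge u^{p+\min(p,2)-2}$ with a positive exponent. When $p=1$, we have $k\ge t/v\ge v$.

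**The first term of (6).** Fix an action and regard this term as a function on $[0,1)$. It is constant if $p<1$, and it is monotone whenever there is only one staircase.

If there are several staircases, then $K>t$ and $b/m=a$. A point $y$ of stage $qb+j$ then lies in $[aq,a(q+1))$. So on each staircase the term is monotone in $x$ and within $a$ of $y$. Its total variation on $[0,1)$ is at most $3\sum a\le6$.

Let $\mathcal B$ be the set of constants in $[0,1]$ if $p<1$, and the set of $[0,1]$-valued functions of variation at most $6$ if $p\ge1$. Bounded monotone functions have $L^2$ entropy $O(1/\eta)$ (van der Vaart and Wellner 1996, Theorem 2.7.5). Hence $H(\eta,\mathcal B)\le C\eta^{-p}$ in both cases.

**The second term of (6).** On one staircase, this term lies in one of $b$ centered balls of radius $\sqrt\mu/t$. Each ball lies in the $k$-dimensional space of cellwise constant functions supported on one block. Let $E$ be the convex hull of these balls. It has dimension $D=bk$, and Gaussian concentration gives

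$$
w(E)\le\frac{\sqrt\mu}t\big(\sqrt k+\sqrt{2\log b}\big)\le C\frac{\sqrt{\mu k}}t.
$$

Let $\mathcal E$ be the sum of the sets $E$ over all staircases. We claim that $H(\eta,\mathcal E)\le C\eta^{-p}$.

If $p\ge2$, this entropy vanishes for $\eta\ge1/t$. For $\eta<1/t$, Sudakov's inequality bounds it by $Ct^{p-2}\eta^{-2}\le C\eta^{-p}$.

If $p<2$, our choices give the following orders.

| Range | $D$ | $\mu k/t^2$ |
|---|---|---|
| $p<1$ | $t^p$ | $t^{p-2}$ |
| $p=1$ | $\sqrt\ell\,tv$ | $(\sqrt\ell\,tv)^{-1}$ |
| $1<p<2$ | $(tu)^p$ | $(tu)^{p-2}$ |

In each case $w(E)\le CD^{1/2-1/p}$. The staircases span orthogonal spaces, and $D$ doubles from one to the next. The part of $\mathcal E$ in any ball of radius $\eta$ therefore has width at most

$$
\sum_{\text{staircases}}\min\big(\eta\sqrt D,\ CD^{1/2-1/p}\big)\le C\eta^{1-p/2},
$$

as one sees by splitting the sum at $D=\eta^{-p}$. Sudakov's inequality gives $H(\eta/2,\mathcal E)\le H(\eta,\mathcal E)+C\eta^{-p}$. Summing over dyadic radii proves the claim.

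Finally, let $\mathcal G_0$ consist of the $[0,1]$-valued members of $\mathcal B+\mathcal E$. It is convex, has the required entropy, and contains every section of every $f_\omega$. ∎

**Proof of the lower bound in Proposition 1.** Choose $\gamma=\gamma(p,A)\in(0,1]$ so that $\gamma\mathcal G_0$ satisfies Assumption 1. The Varshamov–Gilbert bound provides $e^{cM}$ binary vectors at pairwise Hamming distance at least $M/8$. The corresponding functions $\gamma f_\omega$ are at least $\gamma/(4t)$ apart. For $\varepsilon<\gamma/8$, take $t$ to be the largest power of two strictly below $\gamma/(8\varepsilon)$. Then

$$
H(\varepsilon,\mathcal F_K(\gamma\mathcal G_0))\ge cM\ge c(p,A)\,\varepsilon^{-p}\kappa_p(K,1/\varepsilon).\qquad∎
$$

## Appendix C: Proof of Proposition 2

In this appendix, constants may depend on $p,A,\sigma,\Gamma$.

**The critical radius.** By continuity, there is $t_*\ge1$ with $t_*^{2+p}\kappa_p(K,t_*)=N$. We check that $t_*^{-2}\asymp\Psi_p(N,K)$.

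For $p<1$, $1<p<2$ and $p\ge2$, the function $\kappa_p(K,t)$ equals, respectively,

$$
\min(K,t),\qquad\min(K,\ K^{p-1}t^{2-p},\ t^p),\qquad\min(K,t^2).
$$

Solving for $t_*$ gives those three rows of the table.

Let $p=1$. If $K\le N^{1/4}$, then $t_*=(N/K)^{1/3}$. Otherwise $t_*=N^{1/4}\log^{-3/8}(eu)$, where $u=\min(K/t_*,t_*)$. Then $u$ is within a factor $\log^{3/8}(eu)$ of $u_0=N^{-1/4}\min(K,\sqrt N)$. Hence $\log(eu)\asymp\log(e+u_0)$, which gives the remaining row.

**Upper bound.** By Proposition 1, $\mathcal F_K(\mathcal G)$ has a $1/t_*$-net $\mathcal N$ with $\log|\mathcal N|\le CN/t_*^2$. Let $\hat f$ be the least squares estimator over $\mathcal N$. Let $\|\cdot\|_\rho$ be the $L^2$ norm under the law of $(x_i,y_i)$. By Assumption 2, it is equivalent to $\|\cdot\|$.

For $f\in\mathcal N$, put $h=f-f^*$, so that $|h|\le1$. The excess empirical loss of $f$ is

$$
L_f=\sum_i\big(h(x_i,y_i)^2-2\sigma w_ih(x_i,y_i)\big).
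$$

With $\theta=1/(4\max(1,\sigma^2))$, integrating out the noise gives

$$
\mathbb Ee^{-\theta L_f}\le\big(\mathbb Ee^{-\theta h^2/2}\big)^N\le e^{-\theta N\|h\|_\rho^2/4}.
$$

Summing over the net and applying Jensen's inequality, we obtain

$$
\frac N4\,\mathbb E\|\hat f-f^*\|_\rho^2\le\mathbb EL_{\hat f}+\frac{\log|\mathcal N|}\theta\le N\min_{f\in\mathcal N}\|f-f^*\|_\rho^2+\frac{\log|\mathcal N|}\theta\le\frac{CN}{t_*^2}.
$$

This proves (a).

**Lower bound.** Apply Lemma 4 with the power of two $t\in[t_*,2t_*)$, and scale by $\gamma$ as in Appendix B. Then $M\ge cN/t^2$. Changing one bit produces divergence at most

$$
\frac{\Gamma N\|e_i\|^2}{2\sigma^2}\le\frac{\Gamma N}{2\sigma^2t^2M}\le C.
$$

Assouad's lemma gives $\mathcal R\ge ct^{-2}$, which proves (b). ∎

**Bounded variation.** This class satisfies Assumption 1 with $p=1$, which gives the upper bound in Section 6. For the lower bound, use one staircase with $\mu=v=1$ and $k=t$. Its sections have variation at most one, and $M\asymp t\min(K,t)$. Choose $t$ with $t^3\min(K,t)\asymp N$ and apply Assouad's lemma as above.

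**Without convexity.** Inequality (5) gives the upper bound $CN^{-2/(4+p)}$ for every $p$. For the lower bound, let $t\asymp N^{1/(4+p)}$ be a power of two, and let $K\ge t^2$. Use one staircase with $\mu=1$, $v=t$ and $k=\lceil t^p\rceil$. Let $\mathcal G_0$ consist of its sections and the constant $1$.

Every member of $\mathcal G_0$ is within $1/t$ of an indicator $1_{[0,z)}$, and these indicators have entropy $O(\log(e/\eta))$. Also $\log|\mathcal G_0|\le Ct^p$. Using the first fact for $\eta\ge4/t$ and the second for smaller $\eta$ gives $H(\eta,\mathcal G_0)\le C\eta^{-p}$. Since $M\ge t^{p+2}$, scaling and Assouad's lemma give $\mathcal R\ge cN^{-2/(4+p)}$.

## Appendix D: Proof of Proposition 3

Put $\hat h=\hat f-f^*$. Since $\hat f$ is the projection of the data onto a convex set containing $f^*$,

$$
\|\hat h\|^2\le\sigma N^{-1/2}\langle\xi,\hat h\rangle,\tag{7}
$$

where $\xi=\sqrt N(w_{ij})$ is standard Gaussian for the norm $\|\cdot\|$. By monotonicity, the actions split into $s$ intervals $J_1,\dots,J_s$ on which the section of $f^*$ does not change.

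### D.1 Linear features

View $\hat h$ as an $n\times K$ matrix. Its rows lie in the cone $\mathcal C$ of vectors that are nondecreasing on each $J_l$. Its columns are fixed by the orthogonal projection $Q$ onto the given linear space.

Write $\mathbf w=(w_{ij})$. We may replace $\mathbf w$ by $Q\mathbf w$ in (7). Applying Cauchy–Schwarz after projecting each row onto $\mathcal C$ gives

$$
N\|\hat h\|^2\le\sigma^2\sum_i\big|\operatorname{proj}_{\mathcal C}\big((Q\mathbf w)_{i\cdot}\big)\big|^2.
$$

Row $i$ of $Q\mathbf w$ has law $\mathcal N(0,Q_{ii}I_K)$. The projection of a standard Gaussian vector onto the monotone cone of $\mathbb R^k$ has expected squared norm $\sum_{j\le k}1/j\le\log(ek)$ (Amelunxen et al. 2014). Hence

$$
N\,\mathbb E\|\hat h\|^2\le\sigma^2\operatorname{tr}(Q)\sum_l\log(e|J_l|)\le\sigma^2Ds\log(eK/s),
$$

where $|J_l|$ counts actions. ∎

### D.2 Classes with $p<1$

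Let $S=\mathcal F_K(\mathcal G)-f^*$ and $V=V(f^*)$. We first show that

$$
w_S(\tau)\le C\sqrt A\big(\tau^{1-p/2}+\sqrt V\,\tau^{(1-p)/2}\big).\tag{8}
$$

We use a dyadic decomposition toward the endpoints, as in Chatterjee, Guntuboyina, and Sen (2018). Split the first $\lceil K/2\rceil$ actions into blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$, truncating the last block. Split the remaining actions in the same way, starting from the right. A block of size $k>1$ has at least $k$ actions on each side. The block masses $\mu=k/K$ satisfy $\sum\mu^{p/4}\le C$.

Fix a block, put $\tau'=\tau/\sqrt\mu$, and let $f\in\mathcal F_K(\mathcal G)$ satisfy $\|f-f^*\|\le\tau$. In the normalized norm of the block, $f$ is within $\tau'$ of $f^*$. If $k>1$, the oscillation of $f(x,\cdot)$ on the block is at most the difference of its averages over the $k$ actions on either side. Each average is within $\tau'$, in $L^2(P)$, of the corresponding average of $f^*$. The restriction of $f$ therefore has $V(\cdot)\le V+2\tau'$, which is trivial if $k=1$.

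For $p<1$ we have $\kappa_p(k,t)\le t$. By Proposition 1 and Dudley's bound, the block contributes to $w_S(\tau)$ at most

$$
C\sqrt\mu\int_0^{2\tau'}\sqrt{A\eta^{-p}\Big(1+\frac{V+2\tau'}\eta\Big)}\,d\eta\le C\sqrt A\big(\mu^{p/4}\tau^{1-p/2}+\mu^{(1+p)/4}\sqrt V\,\tau^{(1-p)/2}\big).
$$

Summing over blocks proves (8).

Now let $\tau^2=\mathbb E\|\hat h\|^2$. By (7), (8) and Lemma 1,

$$
\tau^2\le C\sqrt\nu\big(\tau^{1-p/2}+\sqrt V\,\tau^{(1-p)/2}\big).
$$

Solving for $\tau$ gives the second bound in (b).

For the first bound, let $\mu_l=|J_l|/K$ and $\tau_l^2=\mathbb E\|1_{J_l}\hat h\|^2$. The restriction of $f^*$ to $J_l$ has $V=0$. Apply (8) and Lemma 1 on $J_l$, in its normalized norm, to get

$$
\mathbb E\langle\xi,1_{J_l}\hat h\rangle\le C\sqrt A\,\mu_l^{p/4}\tau_l^{1-p/2}.
$$

Since $\sum_l\mu_l=1$ and $\sum_l\tau_l^2=\tau^2$, Hölder's inequality bounds the sum of these terms by $C\sqrt{As}\,\tau^{1-p/2}$. Then (7) gives $\tau^2\le C(s\nu)^{2/(2+p)}$. ∎
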